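\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\cco}{\overline{\operatorname{co}}}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}

\title{Normal cones to sublevel sets of supremum functions\\ by direct separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the formulas of Caro, Correa and Hantoute for the
normal cone to a sublevel set of a supremum of convex functions, which may be
improper and need not be lower semicontinuous. The only tool is the separation
of a point from a closed convex set. The proof shows that the set appearing in
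these formulas lies between the $\varepsilon$-normal set and the
$2\varepsilon$-normal set, and both bounds are attained. Short proofs of the
quasi-convex counterparts are included.
\end{abstract}

\section{Introduction}

Optimality conditions for a problem with constraints $f_t(x)\leq0$, $t\in T$,
depend on a description of the normal cone to the feasible set
\[
[f\leq0]:=\{x\in X: f(x)\leq 0\},\qquad f:=\sup_{t\in T}f_t,
\]
in terms of the functions $f_t$. Without a constraint qualification, exact
subgradients at the reference point are not enough, even for one convex
constraint. One may use subgradients at nearby points, as Cabot and Thibault do
in Banach spaces \cite{CaTh}, or approximate subgradients at the point itself,
an idea that goes back to Kutateladze \cite{Ku}. For arbitrary families of
proper lower semicontinuous convex functions, the second approach was developed
by Hantoute and Svensson \cite{HaSv} through conjugacy and a calculus rule for
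suprema. Related dual descriptions of the feasible set underlie the Farkas
lemmas for convex systems (see, e.g., \cite{DiGoLo,FaLiNg}).

Caro, Correa and Hantoute \cite[Theorem 4]{CCH} recently obtained two formulas
that also allow improper functions, and replace lower semicontinuity by a
closure condition on $[f\leq0]$. They have the form
\[
\N_{[f\leq0]}(x)=[D_\varepsilon]_\infty\quad(\varepsilon>0),\qquad
\N_{[f\leq0]}(x)=\bigcap_{\varepsilon>0}D_\varepsilon,
\]
where the closed convex set $D_\varepsilon$, defined in \eqref{D} below, is
built from the individual functions $f_t$. Their proof applies a formula for
the normal cone to the domain of a supremum, with suitably chosen weights, to
the family $\{sf_t: t\in T,\ s>0\}$. A second argument then removes lower
semicontinuity. The domain formula is itself a substantial result. Its proof in
\cite[Section 3]{CaHa} combines an earlier formula involving finite maxima, a
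reduction to finite dimensions, a bound on the number of terms in convex
combinations, and the Hiriart-Urruty--Phelps sum rule.

Here we prove \cite[Theorem 4]{CCH} directly from the separation theorem. We
look at the $\varepsilon$-normals to the epigraphs of the $f_t$ at the point
$(x,0)$, which belongs to all of them. The $X^*$-component of any such
$\varepsilon$-normal lies in $D_\varepsilon$. Under the closure condition, this
observation gives
\[
\N^{\varepsilon}_{[f\leq0]}(x)\subset D_\varepsilon\subset
\N^{2\varepsilon}_{[f\leq0]}(x),
\]
and both formulas follow at once. The argument needs no conjugates,
subdifferential calculus or weights, and no reduction to the lower
semicontinuous or finite-dimensional case.

Section \ref{sec2} fixes the notation and states the separation theorem in the
form we use. Section \ref{sec3} contains the main theorem and its proof. The
quasi-convex formulas of \cite{CCH} are treated in Section \ref{sec4}, and
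Section \ref{sec5} concludes.

\section{Notation and preliminaries}\label{sec2}

Let $X$ be a real locally convex space (lcs). Its dual $X^*$ carries any
locally convex topology compatible with the pairing
$\langle\cdot,\cdot\rangle$, for instance the weak$^*$ topology. Thus the
continuous linear forms on $X^*$ are the evaluations at points of $X$. We write
$\theta$ for the zero vector, $\cl$ for the closure and $\cco$ for the closed
convex hull. The recession cone of a closed convex set $D$ containing $\theta$
is $[D]_\infty=\bigcap_{\lambda>0}\lambda D$.

For $g:X\to\overline{\R}:=\R\cup\{\pm\infty\}$, put
$\dom g:=\{y:g(y)<+\infty\}$ and $\epi g:=\{(y,r)\in X\times\R:g(y)\leq r\}$.
The function $g$ is convex if $\epi g$ is convex, lower semicontinuous (lsc) if
$\epi g$ is closed, and proper if $\dom g\neq\emptyset$ and $g>-\infty$
everywhere. Its closed hull $\bar g\leq g$ is defined by
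$\epi\bar g=\cl(\epi g)$. When $g(x)\in\R$ we set
\[
\partial_\varepsilon g(x):=\{x^*\in X^*:\langle x^*,y-x\rangle\leq
g(y)-g(x)+\varepsilon\text{ for all }y\in X\},
\]
and otherwise $\partial_\varepsilon g(x):=\emptyset$.

If $A$ is a subset of an lcs $Z$, $a\in A$ and $\varepsilon\geq0$, the
$\varepsilon$-normal set to $A$ at $a$ is
\[
\N_A^\varepsilon(a):=\{z^*\in Z^*:\langle z^*,z-a\rangle\leq\varepsilon
\text{ for all }z\in A\},
\]
and the normal cone is $\N_A(a):=\N_A^0(a)$. These sets are closed and convex,
and they do not change when $A$ is replaced by $\cl A$. By their definition,
\begin{equation}\label{scale}
\lambda\N_A^\varepsilon(a)=\N_A^{\lambda\varepsilon}(a)\quad(\lambda>0),
\qquad \bigcap_{\varepsilon>0}\N_A^\varepsilon(a)=\N_A(a).
\end{equation}

The next lemma is the Hahn--Banach separation theorem, normalized as in the
bipolar theorem.

\begin{lem}\label{sep}
Let $A$ be a convex subset of an lcs $Z$, $a\in A$ and $\varepsilon>0$. For
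every $p\notin\cl A$ there is $z^*\in\N_A^\varepsilon(a)$ with
$\langle z^*,p-a\rangle>\varepsilon$.
\end{lem}

\begin{proof}
Strict separation gives $w^*\in Z^*$ and $c\in\R$ such that
$\langle w^*,z-a\rangle<c<\langle w^*,p-a\rangle$ for all $z\in A$. The choice
$z=a$ shows that $c>0$. Take $z^*:=(\varepsilon/c)w^*$.
\end{proof}

\section{Normals to sublevel sets in the convex case}\label{sec3}

Let $f_t:X\to\overline{\R}$, $t\in T\neq\emptyset$, be convex functions, and put
\[
f:=\sup_{t\in T}f_t,\qquad C:=\bigcap_{t\in T}[\bar f_t\leq0],\qquad
\mathcal P:=\{t\in T:\bar f_t\text{ is proper}\}.
\]
We always have $[f\leq0]\subset C$. The closure condition of \cite{CCH} is
\begin{equation}\label{H}
\cl[f\leq0]=C.
\end{equation}
Given $x\in[f\leq0]$ and $\varepsilon>0$, define
\begin{equation}\label{D}
A_\varepsilon:=\bigcup_{\substack{t\in\mathcal P,\ s>0\\ sf_t(x)\geq-\varepsilon}}
\partial_\varepsilon(sf_t)(x),\qquad
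B_\varepsilon:=\bigcup_{t\in T\setminus\mathcal P}\N^\varepsilon_{\dom f_t}(x),
\qquad D_\varepsilon:=\cco(A_\varepsilon\cup B_\varepsilon).
\end{equation}

The formulas \eqref{main} below are those of \cite[Theorem 4]{CCH}. The
additional hypothesis $f(x)\in\R$ made there is not needed.

\begin{theo}\label{thm}
Let $f_t:X\to\overline{\R}$, $t\in T\neq\emptyset$, be convex, and let
$x\in[f\leq0]$. Then
\begin{equation}\label{sandwich}
\N_C^\varepsilon(x)\subset D_\varepsilon\subset\N_C^{2\varepsilon}(x)
\quad\text{for all }\varepsilon>0.
\end{equation}
Consequently, if \eqref{H} holds, then
\begin{equation}\label{main}
\N_{[f\leq0]}(x)=[D_\varepsilon]_\infty\ \text{ for all }\varepsilon>0,
\qquad\text{and}\qquad
\N_{[f\leq0]}(x)=\bigcap_{\varepsilon>0}D_\varepsilon.
\end{equation}
\end{theo}

\begin{proof}
Fix $\varepsilon>0$. Each convex set $\epi f_t$ contains $(x,0)$, so we may put
$G_t:=\N^\varepsilon_{\epi f_t}(x,0)\subset X^*\times\R$. Explicitly,
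$(u^*,-s)\in G_t$ means that
\begin{equation}\label{G}
\langle u^*,y-x\rangle\leq sr+\varepsilon\quad\text{for all }(y,r)\in\epi f_t,
\end{equation}
or, equivalently, for all $(y,r)\in\epi\bar f_t$.

\smallskip
\emph{Step 1: if $(u^*,-s)\in G_t$ for some $t$, then $u^*\in D_\varepsilon$.}
Taking $y=x$ and $r\to+\infty$ in \eqref{G} gives $s\geq0$.

If $s>0$, then \eqref{G} says that
$\langle u^*,\cdot-x\rangle-\varepsilon\leq s\bar f_t\leq sf_t$. Since
$f_t(x)\leq0$, it follows that $\bar f_t$ is proper, that
$-\varepsilon\leq sf_t(x)\leq0$, and that
$\langle u^*,\cdot-x\rangle\leq sf_t-sf_t(x)+\varepsilon$. Hence
$u^*\in A_\varepsilon$.

If $s=0$ and $t\notin\mathcal P$, then \eqref{G} says that
$u^*\in\N^\varepsilon_{\dom f_t}(x)\subset B_\varepsilon$.

If $s=0$ and $t\in\mathcal P$, choose a real number $r_0<\bar f_t(x)\leq0$.
As $(x,r_0)\notin\epi\bar f_t$, Lemma \ref{sep} gives $(u_0^*,-s_0)\in G_t$ with
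$-s_0r_0>\varepsilon$, so that $s_0>0$. For $0<\lambda\leq1$ the convex set
$G_t$ contains $((1-\lambda)u^*+\lambda u_0^*,-\lambda s_0)$, and the first case
yields $(1-\lambda)u^*+\lambda u_0^*\in A_\varepsilon$. Letting
$\lambda\downarrow0$, we get $u^*\in D_\varepsilon$.

\smallskip
\emph{Step 2: the first inclusion in \eqref{sandwich}.}
Since $(\theta,0)\in G_t$, Step 1 shows that $\theta\in D_\varepsilon$. Let
$x^*\notin D_\varepsilon$. Lemma \ref{sep}, applied in $X^*$ to $D_\varepsilon$
at $\theta$, gives $d\in X$ such that
\[
\langle u^*,d\rangle\leq\varepsilon<\langle x^*,d\rangle
\quad\text{for all }u^*\in D_\varepsilon.
\]
If $(x+d,0)\notin\epi\bar f_t$ for some $t$, then Lemma \ref{sep} gives
$(u^*,-s)\in G_t$ with $\langle u^*,d\rangle>\varepsilon$. This is impossible,
because $u^*\in D_\varepsilon$ by Step 1. Therefore $x+d\in C$, and
$\langle x^*,d\rangle>\varepsilon$ shows that $x^*\notin\N_C^\varepsilon(x)$.

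\smallskip
\emph{Step 3: the second inclusion in \eqref{sandwich}.}
If $u^*\in\partial_\varepsilon(sf_t)(x)$ with $s>0$ and
$sf_t(x)\geq-\varepsilon$, then \eqref{G} holds with $2\varepsilon$ in place of
$\varepsilon$. If $u^*\in\N^\varepsilon_{\dom f_t}(x)$, then \eqref{G} holds
with $s=0$. For $y\in C$ we have $(y,0)\in\epi\bar f_t$, so in both cases
$\langle u^*,y-x\rangle\leq2\varepsilon$. Thus the closed convex set
$\N_C^{2\varepsilon}(x)$ contains $A_\varepsilon\cup B_\varepsilon$, and hence
$D_\varepsilon$.

\smallskip
Finally, \eqref{scale} and \eqref{sandwich} give
$\N_C^{\lambda\varepsilon}(x)\subset\lambda D_\varepsilon\subset
\N_C^{2\lambda\varepsilon}(x)$ for all $\lambda,\varepsilon>0$. Intersecting
over $\lambda$ yields $[D_\varepsilon]_\infty=\N_C(x)$. Intersecting over
$\varepsilon$, with $\lambda=1$, yields
$\bigcap_{\varepsilon>0}D_\varepsilon=\N_C(x)$. Under \eqref{H} we have
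$\N_C(x)=\N_{[f\leq0]}(x)$, which proves \eqref{main}.
\end{proof}

\begin{rem}
$(i)$ The devices used above are classical. The last case of Step 1 tilts a
vertical hyperplane, as in the usual proof that a closed convex function is the
supremum of its affine minorants \cite[Theorem 12.1]{Ro}. Step 2 is the argument
that computes the polar of an intersection. Replacing convex constraints by the
linear inequalities they imply is also the idea behind the Farkas lemma of
\cite{DiGoLo}. The bound $2\varepsilon$ of Step 3 appears in the easy half of
the proof in \cite{CCH}. The closest earlier result to the first inclusion in
\eqref{sandwich} is \cite[Theorem 5 and Corollary 7]{HaSv}, which describes the
$\varepsilon$-normal sets for proper lsc functions.

$(ii)$ Condition \eqref{H} enters only in the last sentence of the proof. For an
arbitrary convex family, each formula in \eqref{main} therefore holds at $x$ if
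and only if $\N_{[f\leq0]}(x)=\N_C(x)$.

$(iii)$ Both bounds in \eqref{sandwich} are attained. Take $X=\R$, $x=0$ and a
single function, either $f(y)=y-1$ or $f(y)=\max\{-1,2y-2\}$. In both cases
$C=(-\infty,1]$ and $\N_C^\varepsilon(0)=[0,\varepsilon]$. In the first case
$A_\varepsilon=(0,\varepsilon]$, so $D_\varepsilon=[0,\varepsilon]$. In the
second, $2\varepsilon\in\partial_\varepsilon(\varepsilon f)(0)\subset
A_\varepsilon$, so $D_\varepsilon=[0,2\varepsilon]$.
\end{rem}

The optimality conditions of \cite[Theorem 7]{CCH} follow from \eqref{main} and
the Moreau--Rockafellar sum rule, exactly as in that paper.

\section{Normals to sublevel sets in the quasi-convex case}\label{sec4}

We turn to the two descriptions given in \cite{CCH} for quasi-convex functions,
that is, functions with convex sublevel sets. The first one,
\cite[Theorem 10]{CCH}, comes down to the classical formula for the polar of an
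intersection, which Theorem \ref{thm} contains.

\begin{cor}
Let $f_t:X\to\overline{\R}$, $t\in T\neq\emptyset$, be quasi-convex, let
$f:=\sup_{t\in T}f_t$, and suppose that
$\cl[f\leq0]=\bigcap_{t\in T}\cl[f_t\leq0]$. For $x\in[f\leq0]$ and
$\varepsilon>0$, the set
$Q_\varepsilon:=\cco\big(\bigcup_{t\in T}\N^\varepsilon_{[f_t\leq0]}(x)\big)$
equals $\N^\varepsilon_{[f\leq0]}(x)$. Consequently,
\[
\N_{[f\leq0]}(x)=[Q_\varepsilon]_\infty=\bigcap_{\delta>0}Q_\delta.
\]
\end{cor}

\begin{proof}
Apply Theorem \ref{thm} to the convex functions equal to $0$ on $[f_t\leq0]$ and
to $+\infty$ elsewhere. For this family, $\mathcal P=T$, $C=\cl[f\leq0]$ and
$D_\varepsilon=Q_\varepsilon$. Hence
$\N^\varepsilon_{[f\leq0]}(x)\subset Q_\varepsilon$. The reverse inclusion holds
because $[f\leq0]\subset[f_t\leq0]$ for every $t$. The last assertion follows
from \eqref{scale}.
\end{proof}

The second description, \cite[Theorem 13]{CCH}, is set in an Asplund space $X$
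and uses the Fr\'echet subdifferential. For $\varphi:X\to\R\cup\{+\infty\}$ and
$y\in\dom\varphi$, this is
\[
\partial\varphi(y):=\Big\{y^*\in X^*:\liminf_{z\to y}
\frac{\varphi(z)-\varphi(y)-\langle y^*,z-y\rangle}{\|z-y\|}\geq0\Big\}.
\]
We use two standard facts about an lsc function
$\varphi:X\to\R\cup\{+\infty\}$ on such a space.
\begin{itemize}
\item[(a)] The points $(y,\varphi(y))$ with $\partial\varphi(y)\neq\emptyset$
are dense in $\{(y,\varphi(y)):y\in\dom\varphi\}$ \cite[Corollary 2.29]{Mo}.
\item[(b)] (Zagrodny's mean value theorem \cite{Za}, in the form of
\cite[Theorem 3.49]{Mo}.) If $\varphi$ is finite at $a\neq b$, then
$\varphi-\frac{\varphi(b)-\varphi(a)}{\|b-a\|}\|\cdot-a\|$ attains its minimum
over the segment $[a,b]$ at some $c\neq b$, and there are $y_k\to c$ and
$y_k^*\in\partial\varphi(y_k)$ such that $\varphi(y_k)\to\varphi(c)$ and
$\liminf_k\langle y_k^*,b-a\rangle\geq\varphi(b)-\varphi(a)$.
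\end{itemize}
The proof below repeats Step 2, with (b) in place of separation from the
epigraph. It does not use quasi-convexity. Closures in $X^*$ are still taken in
a topology compatible with the pairing.

\begin{theo}\label{thmq}
Let $X$ be Asplund, let $f_t:X\to\R\cup\{+\infty\}$, $t\in T\neq\emptyset$, be
lsc, and let $f:=\sup_{t\in T}f_t$. For all $x\in[f\leq0]$ and $\varepsilon>0$,
\[
\N_{[f\leq0]}(x)\subset K_\varepsilon:=\cco\Big(\bigcup\big\{\R_+\partial f_t(y):
t\in T,\ \|y-x\|\leq\varepsilon,\ f_t(y)\leq\varepsilon\big\}\Big).
\]
\end{theo}

\begin{proof}
By (a), the closed convex cone $K_\varepsilon$ is nonempty. Given
$x^*\notin K_\varepsilon$, separation therefore provides $d\in X$ with
$\langle u^*,d\rangle\leq0<\langle x^*,d\rangle$ for all $u^*\in K_\varepsilon$.
After scaling, $0<\|d\|<\varepsilon$. It suffices to show that $b:=x+d$ lies in
$[f\leq0]$, for then $x^*\notin\N_{[f\leq0]}(x)$.

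Suppose not, and choose $t\in T$ and $r$ with $0<r<\min\{f_t(b),\varepsilon\}$.
Let $\varphi$ be obtained from $f_t$ by lowering its value at $b$ to $r$. Then
$\varphi$ is lsc and $\varphi(x)\leq0<r$. Apply (b) with $a=x$. Comparing the
values of the minimized function at $c$ and at $x$, we find
\[
\varphi(c)\leq\varphi(x)+(r-\varphi(x))\frac{\|c-x\|}{\|d\|}\leq r<\varepsilon.
\]
So for large $k$ we have $y_k\neq b$, $\|y_k-x\|<\varepsilon$ and
$f_t(y_k)=\varphi(y_k)<\varepsilon$. For these $k$ the functions $\varphi$ and
$f_t$ agree near $y_k$, whence $y_k^*\in\partial f_t(y_k)\subset K_\varepsilon$.
This gives the contradiction
$0\geq\liminf_k\langle y_k^*,d\rangle\geq r-\varphi(x)>0$.
\end{proof}

\begin{rem}
The statement of \cite[Theorem 13]{CCH} formally allows the value $-\infty$, but
the Fr\'echet subdifferential is defined there only for functions that omit it.
Theorem \ref{thmq} covers all such functions. The restriction cannot be lifted
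by declaring the subdifferential empty at infinite values. Indeed, on $\R$ take
$f_1\equiv0$, and let $f_2$ equal $-\infty$ on $(-\infty,0]$ and $+\infty$
elsewhere. Then $\N_{[f\leq0]}(0)=\R_+$, whereas $K_\varepsilon=\{0\}$.
\end{rem}

\section{Conclusion}\label{sec5}

Both convex formulas of \cite{CCH} express a single fact: under the closure
condition, $D_\varepsilon$ agrees with the $\varepsilon$-normal set to the
feasible set up to a factor of two. This fact needs only separation, applied to
$D_\varepsilon$ and to the epigraphs of the constraints at their common point
$(x,0)$. Applied to indicator functions, it gives the global quasi-convex
formula. The same scheme, combined with the approximate mean value theorem,
gives the local one.

\begin{thebibliography}{99}

\bibitem{CaTh}\textsc{Cabot, A., Thibault, L.,} Sequential formulae for the
normal cone to sublevel sets. Trans. Amer. Math. Soc. 366 (2014) 6591--6628.

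\bibitem{CCH}\textsc{Caro, S., Correa, R., Hantoute, A.,} Normal cones to
sublevel sets of convex and quasi-convex supremum functions. arXiv:2602.10342
(2026).

\bibitem{CaHa}\textsc{Caro, S., Hantoute, A.,} Explicit data-dependent
characterizations of the subdifferential of convex pointwise suprema and
optimality conditions. arXiv:2602.12821 (2026).

\bibitem{DiGoLo}\textsc{Dinh, N., Goberna, M. A., L\'opez, M. A.,} From linear
to convex systems: consistency, Farkas' lemma and applications. J. Convex Anal.
13 (2006) 113--133.

\bibitem{FaLiNg}\textsc{Fang, D. H., Li, C., Ng, K. F.,} Constraint
qualifications for extended Farkas's lemmas and Lagrangian dualities in convex
infinite programming. SIAM J. Optim. 20 (2009) 1311--1332.

\bibitem{HaSv}\textsc{Hantoute, A., Svensson, A.,} A general representation of
$\delta$-normal sets to sublevels of convex functions. Set-Valued Var. Anal. 25
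(2017) 651--678. Cited with the numbering of arXiv:1710.10187.

\bibitem{Ku}\textsc{Kutateladze, S. S.,} Convex $\varepsilon$-programming.
Soviet Math. Dokl. 20 (1979) 391--393.

\bibitem{Mo}\textsc{Mordukhovich, B. S.,} \emph{Variational Analysis and
Generalized Differentiation I: Basic Theory}. Springer, Berlin (2006).

\bibitem{Ro}\textsc{Rockafellar, R. T.,} \emph{Convex Analysis}. Princeton
University Press, Princeton (1970).

\bibitem{Za}\textsc{Zagrodny, D.,} Approximate mean value theorem for upper
subderivatives. Nonlinear Anal. 12 (1988) 1413--1428.

\end{thebibliography}
\end{document}
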